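\documentclass[preprint,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\AVAR}{AVAR}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{Gamma limit order microstructure noise: A short proof of asymptotic
normality for the tail parameter estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bibinger, Gr\"uber and Jirak estimate the tail parameter of one-sided Gamma
noise from two absolute moments of high-frequency returns and prove a central
limit theorem with an explicit variance. We give a short proof of their theorem,
including the variance formula. One entry of the underlying covariance matrix
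takes two integrations by parts. The other two are read off together from the
way the moments depend on the parameters. The efficient price is removed by a
single conditional estimate, which needs only that its realized variance is
bounded in probability.
\end{abstract}

\begin{keyword}
Gini mean difference \sep Method of moments \sep One-sided noise \sep
Stein's identity
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:1}
\citet{BJR} describe the best ask quotes of a limit order book by
\begin{align}\label{model}
Y_i=X_{t_i^n}+\epsilon_i\,,\qquad i=0,\ldots,n\,,
\end{align}
with a semimartingale log-price $(X_t)_{t\in[0,1]}$ and exogenous i.i.d.\ errors
$\epsilon_i\ge0$. For Gamma distributed errors, the shape parameter $\alpha$
determines how much mass the noise puts near zero. \citet{BGJ} estimate it from
the first two absolute moments of the returns $Y_i-Y_{i-1}$. Their Theorem 1
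states that the estimator is asymptotically normal at rate $\sqrt n$ and gives
the variance in closed form.

Their proof, the only one we know of, has two laborious parts. To discard
$(X_t)$, it truncates the increments of both price and noise and invokes a
small-ball rate for the Gamma difference distribution. To find the asymptotic
covariance matrix $\Sigma$ of the two empirical moments, it reduces and collects
a family of integrals of products of Gamma densities and distribution functions
with shapes $\alpha,\ldots,\alpha+3$. The hardest term is
\begin{align}\label{defJ}
J=\E\big[|\epsilon_1-\epsilon_0|\,|\epsilon_2-\epsilon_1|\big]\,,
\end{align}
which also governs the variance of Gini's mean difference, see \citet{lomnicki}
and \citet{zenga}. In the Gamma case, \citet[Theorem 4.1]{edelmann} record a
double hypergeometric series for an equivalent quantity, and
\citet[Section 3.2]{zou} leave $J$ unevaluated.

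This note replaces both parts. We obtain $J$ by expanding one square and
integrating by parts twice, at the single shape $\alpha$. The entries
$\Sigma_{12}$ and $\Sigma_{22}$ are two cases of one formula, for which no
further integral has to be evaluated. The price is discarded by conditioning on
it and using the symmetry of the noise increments, with no small-ball rate. The
estimator and the variance formula are due to \citet{BGJ}. We also keep their
outer argument, a central limit theorem for $1$-dependent variables followed by
the delta method.

\section{Model with Gamma Noise}\label{sec:2}
Let $0\le t_0^n<\dots<t_n^n\le1$, and write
$\Delta_i^nX=X_{t_i^n}-X_{t_{i-1}^n}$ and $D_i=\epsilon_i-\epsilon_{i-1}$. The
errors are independent of $(X_t)$ and i.i.d.\ $\Gamma(\alpha,\beta)$, with
density $\beta^\alpha x^{\alpha-1}e^{-\beta x}/\Gamma(\alpha)$ on $(0,\infty)$,
where $\alpha,\beta>0$ are arbitrary. About the price we assume only that
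\begin{align}\label{tight}
Q_n:=\sum_{i=1}^n(\Delta_i^nX)^2=O_{\Prob}(1)\,.
\end{align}
Every semimartingale satisfies \eqref{tight} when
$\max_i(t_i^n-t_{i-1}^n)\to0$. Indeed, its sums of squared increments along
partitions of $[0,1]$ with vanishing mesh converge in probability to its
quadratic variation \citep[Theorem I.4.47]{JS}, and completing the grid to such
a partition outside $[t_0^n,t_n^n]$ can only increase the sum. Hence
\eqref{tight} covers the setting of \citet{BGJ}, where the mesh is $O(n^{-1})$.

Multiplying the data by $\beta$ affects neither \eqref{tight} nor the estimator
\eqref{est} below. We therefore take $\beta=1$ from now on. Let $f$ and $F$ be
the density and the distribution function of $\Gamma(\alpha,1)$, and set
\[
u(x)=x-\alpha,\qquad w(x)=xf(x),\qquad G(x)=2F(x)-1,\qquad
\av{\varphi}=\int_0^\infty\varphi(x)f(x)\,\mathrm{d}x\,.
\]
Differentiation gives
\begin{align}\label{deriv}
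w'=-uf,\qquad (w^2)'=-2uwf,\qquad \big((u+1)w\big)'=-(u^2-\alpha)f\,.
\end{align}
The first relation is classical. It underlies Stein's identity for the Gamma law
and the mean deviation formulas of de Moivre's type discussed by \citet{DZ}. The
three functions differentiated in \eqref{deriv} vanish at $0$ and at $\infty$
for every $\alpha>0$, while $|G|\le1$ and $G'=2f$. Integrating by parts against
$G$, $G$ and $G^2$, respectively, we get
\begin{align}\label{parts}
\av{uG}=2\av{w},\qquad \av{uwG}=\av{w^2},\qquad
\av{(u^2-\alpha)G^2}=4\av{(u+1)wG}\,.
\end{align}
From $w'=-uf$ we also obtain the mean deviation about a point $x>0$:
\begin{align}\label{h}
h(x):=\E|x-\epsilon_0|
=\E\big[\big(u(x)-u(\epsilon_0)\big)\sgn(x-\epsilon_0)\big]
=u(x)G(x)+2w(x)\,.
\end{align}
Finally, $\av{w}$ and $\av{w^2}$ are Gamma integrals. With the duplication and
triplication formulas they read
\begin{align}\label{w}
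\av{w}=\frac{\Gamma(2\alpha)}{2^{2\alpha}\Gamma(\alpha)^2}
=\frac{\Gamma(\alpha+\frac12)}{2\sqrt\pi\,\Gamma(\alpha)}\,,\qquad
\av{w^2}=\frac{\Gamma(3\alpha)}{3^{3\alpha}\Gamma(\alpha)^3}
=\frac{\Gamma(\alpha+\frac13)\Gamma(\alpha+\frac23)}
{2\sqrt3\,\pi\,\Gamma(\alpha)^2}\,.
\end{align}

\section{Parameter Estimation}\label{sec:3}
For $p=1,2$, let $\mu_p=\E|D_1|^p$ and
$\hat\mu_p=n^{-1}\sum_{i=1}^n|Y_i-Y_{i-1}|^p$. From \eqref{parts}--\eqref{w} and
$\Var(\epsilon_0)=\alpha$ we recover the known values
\begin{align}\label{mu}
\mu_1=\av{h}=4\av{w}=\frac{2\,\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha)}\,,
\qquad \mu_2=2\alpha\,.
\end{align}
The estimator of \citet{BGJ} inverts the resulting relation
$\mu_1^2/\mu_2=g(\alpha)$:
\begin{align}\label{est}
\hat\alpha=g^{-1}\big(\hat\mu_1^2/\hat\mu_2\big)\,,\qquad
g(a)=\frac{2\,\Gamma(a+\frac12)^2}{\pi\,\Gamma(a)\Gamma(a+1)}\,.
\end{align}
As they observe, $(\log g)'(a)=2\psi(a+\frac12)-\psi(a)-\psi(a+1)$ is positive,
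because the digamma function $\psi$ is strictly concave. Thus $g$ has a smooth
inverse on the open interval $g((0,\infty))$. If the ratio in \eqref{est} falls
outside this interval, $\hat\alpha$ may be given any value. By \eqref{biv}
below, the probability of this event tends to zero.

\begin{lem}\label{lemma}
Under \eqref{tight}, for $p=1$ and $p=2$,
\[
R_n:=\frac1{\sqrt n}\sum_{i=1}^n\big(|D_i+\Delta_i^nX|^p-|D_i|^p\big)
\overset{\Prob}{\longrightarrow}0\,.
\]
\end{lem}
\begin{proof}
Condition on $(X_t)$, and write $\E_X$ and $\Var_X$ for the conditional mean and
variance. The $x_i=\Delta_i^nX$ are then constants, and the summands
$r_i=|D_i+x_i|^p-|D_i|^p$ are $1$-dependent. We have $|r_i|\le|x_i|$ for $p=1$
and $r_i=2x_iD_i+x_i^2$ for $p=2$. Hence, with $C=\max(1,4\mu_2)$,
\[
\Var_X\Big(\sum_{i=1}^nr_i\Big)\le3\sum_{i=1}^n\Var_X(r_i)\le3CQ_n\,.
\]
Since $D_i$ is symmetric and $\frac12(|d+x|+|d-x|)=\max(|d|,|x|)$, the mean
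$\E_X[r_i]$ equals $\E_X[(|x_i|-|D_i|)_+]$ for $p=1$. It equals $x_i^2$ for
$p=2$. In both cases, for $0<\delta\le1$,
\[
0\le\E_X[r_i]\le|x_i|\,\Prob(|D_1|\le\delta)+x_i^2/\delta\,,
\]
where for $p=1$ the first term suffices if $|x_i|\le\delta$ and the second
otherwise. Taking $\delta=n^{-1/4}$ and using $\sum_i|x_i|\le\sqrt{nQ_n}$, we
obtain
\[
\E_X|R_n|\le
\sqrt{3CQ_n/n}+\sqrt{Q_n}\;\Prob\big(|D_1|\le n^{-1/4}\big)+n^{-1/4}Q_n\,.
\]
This tends to zero in probability by \eqref{tight} and $\Prob(D_1=0)=0$. For
$\eta>0$, Markov's inequality and bounded convergence give
$\Prob(|R_n|>\eta)\le\E[\min(1,\E_X|R_n|/\eta)]\to0$.
\end{proof}

The argument needs no moments of $(X_t)$ and no rate for the mesh. It applies
unchanged to any i.i.d.\ noise with finite variance and no atoms. In the
theorem, $I_x(a,b)$ denotes the distribution function of the
$\mathrm{Beta}(a,b)$ law at $x$.

\begin{theo}\label{theorem}
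In model \eqref{model} with $\Gamma(\alpha,\beta)$ noise, and under
\eqref{tight},
\[
\sqrt n\,(\hat\alpha-\alpha)\overset{d}{\longrightarrow}
\mathcal N\big(0,\AVAR(\alpha)\big)\,,\qquad
\AVAR(\alpha)=\frac{V(\alpha)}
{\big(2\psi(\alpha+\frac12)-\psi(\alpha)-\psi(\alpha+1)\big)^2}\,,
\]
where
\begin{equation}\label{V}
\begin{split}
V(\alpha)={}&\frac{8\pi\alpha\,\Gamma(\alpha)^2}{3\,\Gamma(\alpha+\frac12)^2}
+4\sqrt3\,\frac{\Gamma(\alpha+\frac13)\Gamma(\alpha+\frac23)}
{\Gamma(\alpha+\frac12)^2}\\
&+\frac{4\sqrt\pi\,\Gamma(\alpha)}{\Gamma(\alpha+\frac12)}
\big(2I_{1/3}(\alpha,2\alpha)-1\big)-15-\frac2\alpha\,.
\end{split}
\end{equation}
\end{theo}
\begin{proof}
If $(\xi_i)$ is stationary and $1$-dependent with $\E|\xi_1|^3<\infty$, then
$n^{-1/2}\sum_{i=1}^n(\xi_i-\E\xi_1)$ converges in law to
$\mathcal N(0,\Cov(\xi_2,\xi_1+\xi_2+\xi_3))$, see \citet{HR}. Apply this to
linear combinations of $|D_i|$ and $D_i^2$. The Cram\'er--Wold device and Lemma
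\ref{lemma} yield
\begin{align}\label{biv}
\sqrt n\begin{pmatrix}\hat\mu_1-\mu_1\\ \hat\mu_2-\mu_2\end{pmatrix}
\overset{d}{\longrightarrow}\mathcal N(0,\Sigma)\,,\qquad
\Sigma_{pq}=\Cov\big(|D_2|^p,\,|D_1|^q+|D_2|^q+|D_3|^q\big)\,.
\end{align}

\medskip\noindent
1.\ \emph{The entry $\Sigma_{11}=2\alpha+2J-3\mu_1^2$.}
Conditioning on $\epsilon_1$ in \eqref{defJ} gives $J=\av{h^2}$. We square
\eqref{h} and apply \eqref{parts}. Since $G(\epsilon_0)$ is uniform on $(-1,1)$,
we have $\av{G^2}=1/3$, and so
\begin{align}\label{J}
J=\av{u^2G^2}+4\av{uwG}+4\av{w^2}=\frac\alpha3+12\av{w^2}+4\av{wG}\,.
\end{align}
As in \citet{BGJ}, the last term reduces to a Beta probability. The function
$wf/\av{w}$ is the density of $T/2$, where $T\sim\Gamma(2\alpha,1)$ is taken
independent of $\epsilon_0$. The event $\epsilon_0\le T/2$ says that the
$\mathrm{Beta}(\alpha,2\alpha)$ variable $\epsilon_0/(\epsilon_0+T)$ is at most
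$1/3$. Therefore
\begin{align}\label{beta}
4\av{wG}=\mu_1\,\E[G(T/2)]=\mu_1\big(2I_{1/3}(\alpha,2\alpha)-1\big)\,.
\end{align}

\medskip\noindent
2.\ \emph{The entries $\Sigma_{p2}$ for $p=1,2$.}
Put $S=\epsilon_1+\epsilon_2$. Averaging over $\epsilon_0$ and $\epsilon_3$ in
$\Sigma_{p2}=\E[|D_2|^p(D_1^2+D_2^2+D_3^2-6\alpha)]$ gives
\begin{equation}\label{poly}
\begin{split}
\Sigma_{p2}
&=\E\big[|D_2|^p\big((\epsilon_1-\alpha)^2+D_2^2+(\epsilon_2-\alpha)^2
-4\alpha\big)\big]\\
&=\E\big[|D_2|^p\big(2S^2-2\alpha S-6\epsilon_1\epsilon_2
+2\alpha^2-4\alpha\big)\big]\,.
\end{split}
\end{equation}
Formula \eqref{mu} holds for every shape. After rescaling, it says that for all
$a,b>0$,
\[
\int_0^\infty\!\!\int_0^\infty|x-y|^p(xy)^{a-1}e^{-b(x+y)}
\,\mathrm{d}x\,\mathrm{d}y
=c_p\,\Gamma(a)\,\Gamma(a+\tfrac p2)\,b^{-(2a+p)}\,,
\]
with $c_1=2/\sqrt\pi$ and $c_2=2$. The left side is a Laplace transform in $b$,
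so it may be differentiated under the integral. Applying $-\partial_b$
multiplies the integrand by $x+y$, and replacing $a$ by $a+1$ multiplies it by
$xy$. At $(a,b)=(\alpha,1)$, with $k=2\alpha+p$, we read off
\[
\E[|D_2|^pS]=k\mu_p,\qquad \E[|D_2|^pS^2]=k(k+1)\mu_p,\qquad
\E[|D_2|^p\epsilon_1\epsilon_2]=\tfrac12\alpha k\mu_p\,.
\]
Thus \eqref{poly} becomes
\begin{align}\label{Sp2}
\Sigma_{p2}=\big(2k(k+1)-5\alpha k+2\alpha^2-4\alpha\big)\mu_p
=p\,(3\alpha+2p+2)\,\mu_p\,.
\end{align}

\medskip\noindent
3.\ \emph{The delta method.}
By \eqref{biv}, \eqref{Sp2} and $\mu_2=2\alpha$, the variable
$\sqrt n\,(2\log\hat\mu_1-\log\hat\mu_2-\log g(\alpha))$ is asymptotically
centred normal with variance
\begin{align}\label{Vshort}
\frac{4\Sigma_{11}}{\mu_1^2}-\frac{4\Sigma_{12}}{\mu_1\mu_2}
+\frac{\Sigma_{22}}{\mu_2^2}
=\frac{8(\alpha+J)}{\mu_1^2}-12-\frac{6\alpha+8}{\alpha}
+\frac{3\alpha+6}{\alpha}\,.
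\end{align}
By \eqref{J} and \eqref{beta}, this equals
\[
\frac{32\alpha}{3\mu_1^2}+\frac{96\av{w^2}}{\mu_1^2}
+\frac{8}{\mu_1}\big(2I_{1/3}(\alpha,2\alpha)-1\big)-15-\frac2\alpha\,,
\]
which is \eqref{V} term by term, in view of \eqref{w} and \eqref{mu}. Applying
the smooth inverse of $\log g$ divides the variance by $((\log g)'(\alpha))^2$
and completes the proof.
\end{proof}

This is the variance in Eq.\ (17) of \citet{BGJ}, and $V(\alpha)$ is the
explicit first factor displayed after that equation.

\section{Exponential Example}\label{sec:4}
The case $\alpha=1$ can be computed directly, which checks the constants. Here
$|D_1|$ is standard exponential and $h(x)=x-1+2e^{-x}$. Elementary integration
gives $\av{h^2}=4/3$, $\av{hu^2}=5/2$ and $\av{u^4}=9$. Adding twice the
lag-one covariances to those at lag zero,
\[
\Sigma_{11}=1+2\big(\tfrac43-1\big)=\tfrac53,\qquad
\Sigma_{12}=4+2\big(\tfrac52-1\big)=7,\qquad
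\Sigma_{22}=20+2(9-1)=36\,.
\]
In agreement with this, \eqref{J} gives $J=\frac13+\frac89+\frac19=\frac43$, and
\eqref{Sp2} gives $7$ and $36$. Hence $V(1)=5/3$ and
$\AVAR(1)=\frac53(3-4\log2)^{-2}\approx32.2$.

\section{Conclusion}
The explicit variance in the theorem of \citet{BGJ} rests on two facts about the
Gamma density. The relation $(xf)'=(\alpha-x)f$ gives $\mu_1$ and $\Sigma_{11}$.
The sum and the product of two errors are the natural statistics of their joint
law, which gives $\Sigma_{12}$ and $\Sigma_{22}$. The price enters only through
\eqref{tight}, so the theorem holds for every semimartingale independent of the
noise and every sequence of grids with vanishing mesh.

\end{document}
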